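\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry,hyperref}

\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}^{d-1}}
\def\U{\mathcal{U}}
\def\W{\mathcal{W}}
\def\Z{\mathcal{Z}}
\def\P{\mathbb{P}}
\def\D{\mathrm{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Weiszfeld's Approximation Problem for Polyellipsoids in Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we decide, for every norm on $\R^d$, whether all convex bodies are limits of polyellipsoids, the sublevel sets of sums of distances. Weiszfeld asked this question for the Euclidean plane, where Erd\H{o}s and Vincze answered it in the negative. We prove that the answer is positive if and only if the Laplacian of the norm violates a one-sided doubling inequality in every direction, and that it suffices to test simplices. The answer is positive for a typical norm in the sense of Baire, for which $k+d$ foci approximate any convex body within $\pi/k$ times its diameter. It is negative for all semialgebraic, $\ell_p$ and real analytic norms, whose polyellipsoids are even nowhere dense. We also determine how smooth a norm with a positive answer can be: $C^1$ but not $C^2$ on the plane, and $C^\infty$ but not analytic in higher dimensions.
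\end{abstract}

\maketitle

\section{Introduction}

The objective function of the Weber problem is a weighted sum of the distances to finitely many points of a normed space. Its sublevel sets are convex sets known as \emph{polyellipsoids} (\emph{polyellipses} on the plane), and the given points are their \emph{foci}. Blanco and Puerto \cite{BP} proposed using them as covering regions, in any dimension and with any norm. One of their motivations is that a polyellipsoid with well chosen foci fits a cloud of points better than a ball does. This raises the question of which shapes the model can produce, and of how they depend on the norm.

For the Euclidean plane the question is classical. Weiszfeld (V\'azsonyi) asked whether every closed convex curve is a limit of polyellipses, which would be an additive analogue of Hilbert's theorem on approximation by lemniscates. Erd\H{o}s and Vincze proved in 1958 that the equilateral triangle is not such a limit \cite{EV58} (see also \cite{VV}). They later showed that a limit curve contains at most one straight segment \cite{EV82}. Vincze, Kov\'acs and Csorv\'assy \cite{VKC} treated all regular polygons by symmetrizing the foci and estimating the curvature. The algebraic properties of Euclidean polyellipses are studied in \cite{NPS}.

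Conics and multifocal surfaces have also been investigated for other norms \cite{HM,JMR,VN}. To our knowledge, however, Weiszfeld's question has been answered only in the Euclidean plane, and no norm was known to give a positive answer. The Euclidean arguments do not carry over. A general norm has no rotational symmetry and no curvature bounds, and for a block (that is, polyhedral) norm all polyellipsoids are polytopes.

In this paper we answer the question for every norm on $\R^d$, $d\ge2$. Call a norm \emph{universal} if every convex body is a Hausdorff limit of its polyellipsoids. Let $\mu$ be the Laplacian of the norm, which is a nonnegative measure. Our main result, Theorem \ref{thm:main}, states that \emph{a norm fails to be universal if and only if there are a unit vector $v$ and a constant $C\ge 1$ such that}
$$
\mu\big(\{x:|x-z|<\rho\}\big)\le C\,\mu\big(\{x:|x-z|<C\rho,\ \ip{x-z}{v}<0\}\big)\qquad\forall z\in\R^d,\ \rho>0 .
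$$
The main difficulty is to show that a single direction $v$ is already an obstruction, however irregular the norm may be elsewhere. The inequality is linear in $\mu$, so sums of distances inherit it with a constant that does not depend on the number of foci. This provides enough compactness to reduce the approximation of a polytope to a question about one focus.

The criterion can be evaluated for large classes of norms. A typical norm is universal, so the Erd\H{o}s--Vincze theorem describes an exceptional situation. For a typical norm, $d+O(1/\varepsilon)$ foci give a relative error $\varepsilon$, whereas a polytope needs on the order of $\varepsilon^{-(d-1)/2}$ facets to approximate a ball \cite{Br}. On the other hand, the exceptional norms include those commonly used in Location Analysis. For block norms, $\ell_p$-norms and norms with a second order cone or semidefinite representation, an open and dense set of convex bodies is out of reach, whatever the number of foci.

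The rest of the paper has six sections. Section \ref{sec:2} fixes the notation and studies the directions in which the above inequality fails, which we call walls. In Section \ref{sec:3} we analyze the polytopes that are limits of polyellipsoids and prove the main result. Section \ref{sec:4} applies it to the usual norms, and Section \ref{sec:5} gives it a simpler form on the plane. In Section \ref{sec:6} we bound the number of foci for a typical norm and construct smooth universal norms. Section \ref{sec:7} contains some conclusions and open questions.

\section{Limits of polyellipsoids and walls of a norm}\label{sec:2}

In this section we set up the problem and develop the tools used in the rest of the paper.

We are given a norm $\|\cdot\|$ on $\R^d$, with $d\ge2$. The Euclidean norm is denoted by $|\cdot|$. Unit vectors, the sphere $\Sp$, the open balls $B(z,\rho)$, diameters and Hausdorff distances all refer to $|\cdot|$. A \emph{convex body} is a compact convex set with nonempty interior, and polytopes are assumed to be convex bodies. The relative interior of a facet $F$ is denoted by $\ri F$.

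The polyellipsoid with a finite set of foci $\U\subset\R^d$, positive weights $\omega$ and radius $r$ is
$$
\P_{\U,\omega}(r)=\Big\{x\in\R^d:\sum_{u\in\U}\omega_u\|x-u\|\le r\Big\}.
$$
A convex body is \emph{attainable} if it is a Hausdorff limit of polyellipsoids. Thus, the norm is universal if all convex bodies are attainable.

We use the following standard facts freely. See \cite[Theorems 7.5, 10.6, 10.8, 10.9 and 25.7]{Ro} for the first two; the third is elementary.

\begin{prop}\label{prop:1}
Let $O\subseteq\R^d$ be open and convex.
\begin{enumerate}
\item A pointwise bounded sequence of convex functions on $O$ is locally uniformly bounded and has a convergent subsequence. Pointwise convergence of convex functions to a finite limit is locally uniform. If the functions and their limit are differentiable, the gradients also converge locally uniformly.
\item If $g$ is convex on $O$ and $x$ belongs to the closure of $O$, then $\bar g(x)=\lim_{t\downarrow0}g(x+t(y-x))$ does not depend on $y\in O$.
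\item Compact convex sets that converge to a convex body $K$ eventually contain any given compact subset of $\inte K$. If convex functions $f_n$ converge to $f$ on $\R^d$, the set $\{f\le0\}$ is bounded and $f$ takes a negative value, then $\{f_n\le0\}\to\{f\le0\}$.
\end{enumerate}
\end{prop}

The distributional Laplacian $\Delta g$ of a convex function $g$ is a nonnegative measure. It controls $g$ up to an affine function, in the following sense. Bounds on sequences are always meant to be uniform in $n$.

\begin{lem}\label{lem:lap}
Let $g_n$ be convex functions on $\R^d$, and let $O$ be open and connected.
\begin{enumerate}
\item If $(g_n)$ is locally bounded on $O$, then $\Delta g_n(Q)$ is bounded for each compact $Q\subset O$. If $g_n\to0$ on $O$, then $\Delta g_n(Q)\to0$.
\item Suppose that $\Delta g_n(Q)$ is bounded for each compact $Q\subset O$. If $(g_n)$ is bounded on some ball in $O$, or if $g_n\ge0=g_n(q)$ for a fixed $q\in O$, then $(g_n)$ is locally bounded on $O$.
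\item If $g_n\ge0=g_n(q)$ for a fixed $q\in O$, and $\Delta g_n(Q)\to0$ for each compact $Q\subset O$, then $g_n\to0$ on $O$.
\end{enumerate}
\end{lem}
\begin{proof}
For (1), use $\Delta g_n(Q)\le\int g_n\Delta\chi$, where $\chi\ge0$ is smooth, compactly supported in $O$ and equal to $1$ on $Q$.

For (2), let $a$ be a supporting affine function of a convex function $g$ at $z$. Let $M(r)$ be the mean of $g-a$ on $\partial B(z,r)$. The function $M$ is convex and nondecreasing, and $M(0)=0$. By Green's formula, its left derivative is $\Delta g(B(z,r))$ divided by the area of $\partial B(z,r)$. For $x\in B(z,\rho)$, the value $(g-a)(x)$ is at most the mean of $g-a$ on $B(x,\rho)\subset B(z,2\rho)$. Hence, for a constant $c_d$,
$$
0\le g-a\le 2^dM(2\rho)\le c_d\,\rho^{2-d}\,\Delta g(B(z,2\rho))\quad\text{on }B(z,\rho).
$$
Consider the points of $O$ near which $(g_n)$ is bounded. They form an open set, which is nonempty under either assumption (in the second case take $z=q$ and $a=0$). It is also closed in $O$, by the above estimate and because affine functions that are bounded on an open set are locally bounded everywhere. So it equals $O$.

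In (3), the sequence is locally bounded by (2). Every subsequential limit is harmonic, nonnegative and zero at $q$, so it vanishes on $O$.
\end{proof}

\subsection{Profiles}

A \emph{profile} with focus $u$ is a function $g(x)=c\|x-u\|+a(x)$, with $c>0$ and $a$ affine. Profiles are preserved by translations and dilations of the variable, by positive multiples and by adding affine functions. The affine terms produce no new shapes, because they can be simulated by distant foci. The idea of sending foci to infinity is already present in \cite{EV82}.

\begin{lem}\label{lem:tilt}
Let $f:\R^d\to\R$ be a limit of sums of $k$ profiles. Suppose that $K=\{f\le0\}$ is bounded and that $f$ takes a negative value. Then $K$ is a limit of polyellipsoids with at most $k+d$ foci. It is also a limit of polyellipsoids with equal weights.
\end{lem}
\begin{proof}
If the norm has gradient $\xi$ at $\theta$, then $\|x+t\theta\|-t\|\theta\|\to\ip{\xi}{x}$ as $t\to\infty$. These gradients form a symmetric set. They span $\R^d$, since the norm is Lipschitz and is not invariant under translations in any direction. So every linear function is a nonnegative combination of $d$ gradients.

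It follows that $f$ is a limit of functions $\sum_{u\in\U}\omega_u\|x-u\|-r$ with at most $k+d$ foci, and Proposition \ref{prop:1}(3) applies. To obtain equal weights, approximate the weights by rationals with a common denominator and split each focus into nearby foci.
\end{proof}

\subsection{On the walls of a norm}

Let $\mu=\Delta\|\cdot\|$. For $v\in\Sp$, consider the half-balls $B_v^-(z,\rho)=\{x\in B(z,\rho):\ip{x-z}{v}<0\}$. For $C\ge1$ we denote by $\D(v,C)$ the condition
\begin{equation}\tag{$\D(v,C)$}
\mu(B(z,\rho))\le C\,\mu(B_v^-(z,C\rho))\qquad\forall z\in\R^d,\ \rho>0.
\end{equation}
The Laplacian of a profile is a multiple of a translate of $\mu$. Therefore, if $\D(v,C)$ holds, the Laplacian of every sum of profiles satisfies the same inequality, with the same constant.

We say that $v$ is a \emph{wall} if $\D(v,C)$ fails for every $C$, and we denote the set of walls by $\W$. The name is explained by the following notion. A \emph{wall sequence} for $v$ is a sequence of nonnegative profiles $g_n$ that tends to $0$ on $\{\ip{x}{v}<0\}$ and to $+\infty$ on $\{\ip{x}{v}>0\}$, uniformly on compact subsets of each half-space. By Lemma \ref{lem:lap}, such a sequence satisfies
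\begin{equation}\label{eq:ws}
\begin{aligned}
&\Delta g_n(Q)\to0&&\text{for each compact }Q\subset\{\ip{x}{v}<0\},\\
&\textstyle\sup_n\Delta g_n(V)=\infty&&\text{for each open ball }V\ni0.
\end{aligned}
\end{equation}

\begin{lem}\label{lem:wall}
Let $v\in\Sp$.
\begin{enumerate}
\item Suppose that $v_n\to v$, $C_n\to\infty$ and $\mu(B(z_n,\rho_n))>C_n\,\mu(B^-_{v_n}(z_n,C_n\rho_n))$. Then $v$ has a wall sequence with foci $-z_n/(C_n^{1/2}\rho_n)$.
\item If $v$ has a wall sequence, then $v\in\W$. If moreover its foci satisfy $|u_n|\to\infty$ and $u_n/|u_n|\to\theta$, then $\theta\perp v$.
\item Every wall has a wall sequence whose foci tend to infinity.
\end{enumerate}
Moreover, $\W$ is closed and symmetric.
\end{lem}
\begin{proof}
(1) Let $g_n(x)=c_n\|z_n+C_n^{1/2}\rho_nx\|+a_n(x)$. Choose $c_n$ so that $\Delta g_n(B(0,C_n^{-1/2}))=C_n^{1/2}$, and choose the affine function $a_n$ so that $g_n\ge0=g_n(-v)$. Then $\Delta g_n(B^-_{v_n}(0,C_n^{1/2}))<C_n^{-1/2}$. These half-balls eventually contain each compact subset of $\{\ip{x}{v}<0\}$, so $g_n\to0$ there by Lemma \ref{lem:lap}(3).

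Suppose that, along a subsequence, $g_n(y_n)$ is bounded, where $y_n\to y$ and $\ip{y}{v}>0$. For $x$ near $0$, the points $2x-y_n$ eventually lie in a compact subset of the negative half-space. The inequality $0\le 2g_n(x)\le g_n(y_n)+g_n(2x-y_n)$ then bounds $g_n$ near $0$. This contradicts Lemma \ref{lem:lap}(1) and the choice of $c_n$.

(2) If $\D(v,C)$ held, we would have $\Delta g_n(B(-v,2))\le C\Delta g_n(B_v^-(-v,2C))$, contradicting \eqref{eq:ws}. Next, let $\theta_n=(u_n+v)/|u_n+v|$, so that $\theta_n\to\theta$. The function $t\mapsto g_n(-v+t\theta_n)$ is affine for $t\le|u_n+v|$. It tends to $0$ for small $|t|$, hence for every $t$. So the line $-v+\R\theta$ misses $\{\ip{x}{v}>0\}$, which means that $\theta\perp v$.

(3) By (1), there is a wall sequence $(g_n)$. Take a unit vector $w\perp v$. For each $j$, both $g_n(\cdot+jw)$ and $g_n(\cdot-jw)$ are wall sequences, and for each $n$ one of their two foci has length at least $j$. A diagonal argument gives the claim.

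Finally, $\W$ is closed by (1) and (2), and it is symmetric because $\mu$ is even.
\end{proof}

Walls are related to the usual doubling property. We say that $\mu$ is \emph{doubling} on an open set $O$ if there is $C$ such that $\mu(B(z,2\rho))\le C\mu(B(z,\rho))$ whenever $B(z,2\rho)\subset O$. The zero measure counts as doubling. Let $\Z$ be the set of $\theta\in\Sp$ such that $\mu$ is doubling on no neighborhood of $\theta$.

\begin{lem}\label{lem:Z}
Every wall is orthogonal to some element of $\Z$, and every element of $\Z$ is orthogonal to some wall.
\end{lem}
\begin{proof}
Let $v\in\W$. Take a wall sequence with $|u_n|\to\infty$ and $-u_n/|u_n|\to\theta$, so that $\theta\perp v$. Since $\mu$ is homogeneous, the restriction of $\Delta g_n$ to $B(-v,2)$ is a rescaled copy of $\mu$ on a ball that shrinks to $\theta$. If $\theta\notin\Z$, then $\Delta g_n(B(-v,2))\le C^2\Delta g_n(B(-v,1/2))$ for some $C$ and all large $n$, contradicting \eqref{eq:ws}.

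Conversely, let $\theta\in\Z$. Fix an integer $C\ge1$ and put $M=9C^2$. Let $A$ be such that every sphere of radius at most $2M$ has a $1$-net with at most $A$ points, and put $L=1+CA$. There is a ball $B(q,2R)\subset B(\theta,1/C)$ with $\mu(B(q,2R))>L^M\mu(B(q,R))$. With $h=R/M$, some $r\in\{R,R+h,\dots,2R-h\}$ then satisfies
$$
\mu(B(q,r+h))>L\,\mu(B(q,r)).
$$
The shell $B(q,r+h)\setminus B(q,r)$ is covered by at most $A$ balls $B(z,3h)$ with $|z-q|=r-h$. One of them has measure greater than $C\mu(B(q,r))$. For this ball let $v=(z-q)/|z-q|$. Every $x\in B_v^-(z,3Ch)$ satisfies $|x-q|^2<(r-h)^2+Mh^2\le r^2$. Therefore
$$
\mu(B(z,3h))>C\,\mu(B_v^-(z,3Ch)).
$$
Now let $C\to\infty$ along a sequence for which $v$ converges. Since $z\to\theta$ and $3C^{1/2}h\le R\to0$, parts (1) and (2) of Lemma \ref{lem:wall} show that the limit is a wall orthogonal to $\theta$.
\end{proof}

\section{Solution of the approximation problem}\label{sec:3}

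In this section we characterize the universal norms. The key step is to describe the polytopes that can be attained when none of their facets is supplied by a wall.

\subsection{Attainable polytopes}

Recall that a polytope is \emph{simple} if each vertex belongs to exactly $d$ facets.

\begin{thm}\label{thm:poly}
Let $K$ be an attainable polytope none of whose facet normals is a wall. Then:
\begin{enumerate}
\item $\W\ne\varnothing$.
\item If $d=2$, some diagonal of $K$ is orthogonal to a wall.
\item If $d\ge3$ and $K$ is simple, then $K=\{x:\|x-u\|\le\alpha(x)\}$ for some $u\in\inte K$ and some affine function $\alpha$. In particular, $K$ is projectively equivalent to the unit ball of the norm, so its number of facets is even and at least $2d$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\{f_n\le0\}\to K$, where each $f_n$ is a sum of profiles. After slightly increasing the radii and rescaling, we may assume that $\min f_n=-1$.

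\smallskip\noindent\emph{Step 1: convergence across the facets.} Let $O$ be the interior of $\{x:\sup_nf_n(x)<\infty\}$. It is convex and contains $\inte K$. Let $F$ be a facet with outer normal $v$, let $y\in\ri F$, and take $C$ such that $\D(v,C)$ holds. For small $\rho$, the closure of $B_v^-(y-\rho v,2C\rho)$ lies in $\inte K$. By Lemma \ref{lem:lap}(1) and $\D(v,C)$, the numbers $\Delta f_n(B(y-\rho v,2\rho))$ are bounded. This ball contains $y$ and meets $\inte K$, so $y\in O$ by Lemma \ref{lem:lap}(2). Thus, $\ri F\subset O$ for every facet $F$.

Keeping $O$ fixed, pass to a subsequence with $f_n\to f$ on $O$. Then $f\le0$ on $\inte K$ and $f\ge0$ on $O\setminus K$, so $f=0$ on each $\ri F$. If $x^*\in K$ is a limit point of minimizers of the $f_n$ and $q\in\inte K$, convexity gives $f((q+x^*)/2)\le-1/2$. Hence $f$ is not affine on $\inte K$.

\smallskip\noindent\emph{Step 2: selection of one focus.} We use second differences $h\mapsto h(x)+h(y)-2h((x+y)/2)$, which are linear in $h$ and nonnegative on convex functions. Let $\delta_0$ be one with $x,y\in\inte K$ and $\delta_0(f)>0$. Let $\delta_1,\delta_2,\dots$ be those given by a dense sequence of pairs $(x,y)$ in $\bigcup_F(\ri F\times\ri F)$. Let $Q_1,Q_2,\dots$ be compact subsets of $O$ whose interiors cover $O$. By Lemma \ref{lem:lap}(1), there are $\lambda_j>0$ with
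$$
\lambda_j\big(\Delta f_n(Q_j)+\delta_j(f_n)\big)\le2^{-j}\qquad\forall n,j\ge1.
$$
Since $\delta_j(f_n)\to0$ for each $j\ge1$, the numbers $\eta_n=1/n+\sum_{j\ge1}\lambda_j\delta_j(f_n)$ tend to $0$. Define
$$
L_n(h)=\sum_{j\ge1}\lambda_j\Big(\Delta h(Q_j)+\frac{\delta_j(h)}{\eta_n}\Big).
$$
With $A=4/\delta_0(f)$, we have $L_n(f_n)\le2\le A\delta_0(f_n)$ for large $n$. Both $L_n$ and $\delta_0$ are additive and nonnegative on convex functions. So one of the profiles that sum to $f_n$, say $g_n$, satisfies $\delta_0(g_n)>0$ and $L_n(g_n)\le A\delta_0(g_n)$.

Rescale $g_n$ and subtract an affine function, so that $\delta_0(g_n)=1$ and $g_n\ge0=g_n(q)$. Then $\Delta g_n(Q_j)\le A/\lambda_j$ and $\delta_j(g_n)\le A\eta_n/\lambda_j$ for $j\ge1$. By Lemma \ref{lem:lap}(2), a subsequence converges on $O$ to a convex function $g$. We have $\delta_0(g)=1$ and $\delta_j(g)=0$ for $j\ge1$. Thus, \emph{$g$ is affine on each $\ri F$, but not on $\inte K$}.

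\smallskip\noindent\emph{Step 3: the rays of $g$.} Let $u_n$ be the focus of $g_n$. For $t\ge0$,
$$
g_n(u_n+t(x-u_n))=(1-t)g_n(u_n)+tg_n(x).
$$
Along a subsequence, either $u_n\to u$, or $|u_n|\to\infty$ and $u_n/|u_n|\to\theta$. In the first case, taking $x\in O$ and $t\ne1$ close to $1$ shows that $g_n(u_n)$ has a finite limit $\kappa$. In the second case, taking $t=1-s/|u_n|$ with small $s\neq0$ shows that $g_n(u_n)/|u_n|$ has a finite limit $\kappa$. We obtain, respectively,
\begin{equation}\label{eq:rays}
g(u+t(x-u))=(1-t)\kappa+tg(x)\quad(t\ge0),\qquad g(x+s\theta)=g(x)+\kappa s\quad(s\in\R),
\end{equation}
whenever both arguments of $g$ are in $O$. By \emph{rays} we mean the open half-lines from $u$ in the first case, and the lines parallel to $\theta$ in the second, where we say that $u$ is at infinity.

If $u\in O$, the coefficients $c_n$ of the profiles converge, since $2c_n\|y\|=g_n(u_n+y)+g_n(u_n-y)-2g_n(u_n)$. Hence
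\begin{equation}\label{eq:inside}
u\in O\quad\Longrightarrow\quad g=c\|\cdot-u\|+a\ \text{ on }O,\text{ with $c>0$ and $a$ affine}.
\end{equation}
In particular $u$ belongs to no $\ri F$, because $g$ is affine there.

\smallskip\noindent\emph{Step 4: proof of (1) and (2).} Let $\Sigma$ be the set of points of $\inte K$ near which $g$ is not affine. Suppose that the ray through a point $x\in\inte K$, $x\ne u$, meets some $\ri F$. It does so transversally, so the nearby rays also meet $\ri F$. There is an affine function that agrees with $g$ on $\ri F$ and has value $\kappa$ at $u$ (or slope $\kappa$ along $\theta$). By \eqref{eq:rays}, it agrees with $g$ near $x$. Therefore, \emph{a ray through a point of $\Sigma$ meets $\partial K$ only in faces of dimension at most $d-2$}.

Every such ray does meet $\partial K$. So $\Sigma$ is contained in finitely many hyperplanes through $u$ (or parallel to $\theta$). They divide $\inte K$ into open convex cells on which $g$ is affine, and some two adjacent cells carry different affine functions. Let $y\ne u$ be a point of $\inte K$ on their common boundary that lies on only one of the hyperplanes, say $H$. Let $v$ be a unit normal of $H$.

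We claim that $v$ is a wall. Suppose that $\D(v,C)$ holds. For small $\rho$, the closure of $B_v^-(y-\rho v,2C\rho)$ lies in one cell, so Lemma \ref{lem:lap}(1) gives
$$
\Delta g_n(B(y-\rho v,2\rho))\le C\Delta g_n(B_v^-(y-\rho v,2C\rho))\to0.
$$
Then $g$ is harmonic near $y$, although it is not differentiable at $y$. This contradiction proves the claim and (1).

Let $d=2$, and consider the chord $H\cap K$. Its endpoints on the ray through $y$ are vertices, which settles the case in which $u$ is at infinity or outside $K$. If $u\in\partial K$, the remaining endpoint is $u$, which is a vertex by Step 3. If $u\in\inte K$, then \eqref{eq:inside} and the symmetry of the norm show that the opposite ray also contains points of $\Sigma$, so it too leaves $K$ at a vertex. In all cases the chord is a diagonal, which proves (2).

\smallskip\noindent\emph{Step 5: proof of (3).} Let $\bar g$ be the extension of $g$ given by Proposition \ref{prop:1}(2). Taking limits along segments in $\ri F$, we see that $\bar g$ is affine on each closed facet $F$. We now use a classical argument, dual to the indecomposability of simplicial polytopes \cite{Sh}. For a vertex $w$, let $b_w$ be the affine function that agrees with $\bar g$ on the $d$ edges at $w$. It agrees with $\bar g$ on all facets containing $w$. Adjacent vertices share $d-1\ge2$ facets, whose union affinely spans $\R^d$. So all the $b_w$ are the same function $b$, and $\bar g=b$ on $\partial K$.

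Suppose that $u$ is at infinity or outside $\inte K$. Then each point of $\inte K$ lies on a chord of $K$ along which $\bar g$ is affine, by \eqref{eq:rays}. This gives $g=b$ on $\inte K$, contradicting Step 2.

Hence $u\in\inte K$. By \eqref{eq:inside}, the convex function $c\|\cdot-u\|+a-b$ vanishes on $\partial K$, but not on all of $K$. It is therefore negative in $\inte K$ and positive outside $K$. This is the stated description, with $\alpha=(b-a)/c$. Finally, $\alpha>0$ on $K$, and the projective map $x\mapsto(x-u)/\alpha(x)$ sends $K$ onto the unit ball of the norm, which is centrally symmetric.
\end{proof}

By Lemma \ref{lem:tilt}, the description in (3) is also sufficient for $K$ to be attainable.

\subsection{Characterization of universal norms}

We can now prove the main result.

\begin{thm}\label{thm:main}
For any norm on $\R^d$, $d\ge2$, the following statements are equivalent:
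\begin{enumerate}
\item Every convex body is a limit of polyellipsoids with equal weights.
\item The norm is universal.
\item Every simplex is attainable.
\item Every unit vector is a wall, that is, $\D(v,C)$ holds for no $v$ and no $C$.
\end{enumerate}
\end{thm}
\begin{proof}
It is clear that (1) implies (2) and that (2) implies (3).

Suppose that (4) fails, and let $v\notin\W$. By Lemma \ref{lem:wall}, there are no walls near $v$ or $-v$. Take a simplex with no facet normal orthogonal to $v$, and flatten it by the map $x\mapsto x-(1-\varepsilon)\ip{x}{v}v$. As $\varepsilon\downarrow0$, each facet normal tends to $v$ or $-v$. So for small $\varepsilon$ none of them is a wall. A triangle has no diagonal, and for $d\ge3$ a simplex is a simple polytope with $d+1<2d$ facets. By Theorem \ref{thm:poly}, the flattened simplex is not attainable, so (3) fails.

Finally, assume (4). It suffices to prove (1) for a polytope $K=\bigcap_{j=1}^m\{x:\ip{x-z_j}{v_j}\le0\}$, with $v_j\in\Sp$. Let $(g_n^j)_n$ be a wall sequence for $v_j$, and put
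$$
f_n(x)=\sum_{j=1}^mg_n^j(x-z_j)-1.
$$
Then $f_n\to-1$ uniformly on compact subsets of $\inte K$, and $f_n\to\infty$ uniformly on compact subsets of $\R^d\setminus K$. The latter include the boundary of each $\varepsilon$-neighborhood of $K$. Hence the convex sets $\{f_n\le0\}$ are eventually bounded and converge to $K$. Lemma \ref{lem:tilt} completes the proof.
\end{proof}

Polyellipsoids are preserved by homotheties, so an attainable body can also be approximated from outside. For the covering model of \cite{BP} with freely chosen foci, Theorem \ref{thm:main} therefore gives an alternative. Either the convex hull of every finite set of demand points can be enclosed as tightly as desired, or this already fails for some set of $d+1$ points.

When walls are scarce, the failure is not confined to flat bodies.

\begin{cor}\label{cor:nd}
If $\W$ has empty interior in $\Sp$, the attainable bodies form a closed and nowhere dense subset of the space of convex bodies.
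\end{cor}
\begin{proof}
The set is closed by definition. We approximate an arbitrary polytope by bodies that are not attainable, using that $\Sp\setminus\W$ is open and dense. If $d=2$, perturb the vertices so that no line through two of them is orthogonal to a wall. If $d\ge3$, first make the number of facets odd, by slightly truncating a vertex if necessary. Then perturb the facet hyperplanes so that the polytope becomes simple and no facet normal is a wall. In both cases Theorem \ref{thm:poly} applies.
\end{proof}

\section{The usual norms of Location Analysis}\label{sec:4}

In this section we show that Corollary \ref{cor:nd} applies to every norm that is definable in an o-minimal expansion of the real field \cite{vdD,DM}. This class contains the semialgebraic norms, and hence block norms and all norms with a second order cone or semidefinite representation. Through the structure $\R_{\mathrm{an},\exp}$, it also contains all $\ell_p$-norms and all norms that are real analytic outside the origin.

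Definability is preserved by first order formulas. We need the following further facts from \cite{vdD,DM}:
\begin{itemize}
\item[(O1)] A bounded definable function of one variable has a limit at $+\infty$.
\item[(O2)] A definable family of nonempty sets has a definable selection.
\item[(O3)] A definable map on a nonempty open set is $C^1$ on some nonempty open subset.
\item[(O4)] For a definable family of real functions on an interval, there is $M$ with the following property. For each member one can remove at most $M$ points so that, on each remaining interval, it is $C^2$ and either convex or concave.
\end{itemize}

The idea of the proof is that an open set of walls would produce two wall sequences that differ essentially by a translation across the wall. The differentiation of limits used for this is in the spirit of the regularity conditions of Whitney and Thom.

\begin{thm}\label{thm:def}
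If the norm is definable in an o-minimal expansion of the real field, then $\W$ has empty interior. Consequently, the norm is not universal, and its attainable bodies are nowhere dense.
\end{thm}
\begin{proof}
A profile with focus $u\ne0$ can be written as $g(x)=c\|z+\rho x\|+a(x)$, with $z=-u/|u|$ and $\rho=1/|u|$. We call this $c$ its \emph{amplitude}. We say that $g$ is \emph{$t$-good} for $v$ if $\rho\le t$, $g\ge0$ and, for $|x|\le1/t$,
$$
g(x)\le t\ \text{ when }\ip{x}{v}\le-t,\qquad g(x)\ge1/t\ \text{ when }\ip{x}{v}\ge t.
$$
This property is preserved when $t$ increases. Let $e(v,c)$ be the infimum of the $t>0$ for which some profile of amplitude $c$ is $t$-good for $v$. The function $e$ is definable. It is at most $1$, since the displayed conditions are void for $t>1$.

Let $v\in\W$, and take a wall sequence whose foci tend to infinity. Its amplitudes tend to infinity, because $\rho_n\to0$ while $g_n(v)+g_n(-3v)-2g_n(-v)\to\infty$. By (O1), $e(v,c)\to0$ as $c\to\infty$. Conversely, this limit implies $v\in\W$ by Lemma \ref{lem:wall}(2). So $\W$ is definable.

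By (O2) we can choose definably, for $v\in\W$ and $c>0$, a profile
$$
g_{v,c}(x)=c\,\|z(v,c)+\rho(v,c)x\|+a_{v,c}(x)
$$
that is $t(v,c)$-good for $v$, where $t(v,c)=e(v,c)+1/c$. The unit vector $z_\infty(v)=\lim_{c\to\infty}z(v,c)$ exists by (O1), and it is orthogonal to $v$ by Lemma \ref{lem:wall}(2).

Suppose that $\W$ has interior points. By (O3), $z_\infty$ is $C^1$ near one of them, say $v_0$. For small $|\tau|$ put
$$
v(\tau)=(\cos\tau)\,v_0+(\sin\tau)\,z_\infty(v_0),\qquad\zeta(\tau)=z_\infty(v(\tau)).
$$
Differentiating $\ip{\zeta(\tau)}{v(\tau)}=0$ gives $\ip{\zeta'(0)}{v_0}=-1$. So $\ip{\zeta'(\tau)}{v(\tau)}<0$ on a small open interval $I$.

Let $z_n(\tau)$, $\rho_n(\tau)$ and $t_n(\tau)$ be the values of $z$, $\rho$ and $t$ at $(v(\tau),n)$. They converge pointwise on $I$ to $\zeta$, $0$ and $0$. Apply (O4) to their $d+2$ scalar components, and pass to a subsequence along which the removed points converge. After a further extraction, there is an open interval $J\subset I$ on which each component is $C^2$ and either convex for all $n$ or concave for all $n$. By Proposition \ref{prop:1}(1),
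$$
z_n'\to\zeta',\qquad\rho_n'\to0,\qquad t_n\to0\qquad\text{locally uniformly on }J.
$$
Fix $\tau\in J$ and let $\tau_n=\tau+\rho_n(\tau)$. Then
$$
w_n:=\frac{z_n(\tau_n)-z_n(\tau)}{\rho_n(\tau)}\to\zeta'(\tau),\qquad s_n:=\frac{\rho_n(\tau_n)}{\rho_n(\tau)}\to1.
$$
Both $g_n=g_{v(\tau),n}$ and $h_n=g_{v(\tau_n),n}$ are wall sequences for $v(\tau)$. They have the same amplitudes, so $h_n(x)-g_n(w_n+s_nx)$ is affine in $x$. Since $\ip{\zeta'(\tau)}{v(\tau)}<0$, the first line of \eqref{eq:ws} for $(g_n)$ gives $\Delta h_n(V)\to0$ for a small ball $V\ni0$. This contradicts the second line of \eqref{eq:ws} for $(h_n)$.
\end{proof}

For the strictly convex $\ell_p$-norms there are no walls at all. This extends the results of \cite{EV58,EV82,VKC} on Euclidean polygons to all these norms and to all dimensions.

\begin{cor}\label{cor:lp}
For the $\ell_p$-norm on $\R^d$, with $1<p<\infty$ and $d\ge2$, no polytope is attainable.
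\end{cor}
\begin{proof}
Outside the origin, $\mu$ has density $(p-1)\|x\|^{1-2p}\sum_{i\ne l}|x_i|^{p-2}|x_l|^p$. Near a unit vector $\theta$ with $\theta_j\ne0$, this density is comparable to $\sum_{i\ne j}|x_i|^{p-2}$. Each summand is doubling, since its integral over $B(z,\rho)$ is comparable to $\rho^d(|z_i|+\rho)^{p-2}$. So $\Z=\varnothing$, and $\W=\varnothing$ by Lemma \ref{lem:Z}. Now apply Theorem \ref{thm:poly}(1).
\end{proof}

\section{Case study: Polyellipses in normed planes}\label{sec:5}

In this section we take $d=2$, where the criterion becomes a condition on a measure on the circle. Let $h(\varphi)=\|(\cos\varphi,\sin\varphi)\|$, and let $\sigma=h+h''$ in the sense of distributions. This nonnegative measure is the length measure of the dual unit ball \cite{Sc}. Its atoms correspond to the corners of the unit ball of the norm.

We say that $\sigma$ is doubling on an open arc $I$ if there is $C$ such that $\sigma(2J)\le C\sigma(J)$ for all open arcs $J$ with $2J\subset I$. Here $2J$ is the concentric arc of twice the length.

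\begin{thm}\label{thm:plane}
A norm on the plane is universal if and only if $\sigma$ is doubling on no open arc.
\end{thm}
\begin{proof}
In polar coordinates, $\mu=dr\otimes\sigma$. These coordinates are locally bi-Lipschitz near the unit circle. So $\theta\notin\Z$ if and only if $\sigma$ is doubling on some arc around $\theta$. The sets $\W$ and $\Z$ are symmetric, so Lemma \ref{lem:Z} says that $\W$ is the rotation of $\Z$ by a right angle. The result follows from Theorem \ref{thm:main}.
\end{proof}

\begin{cor}\label{cor:C2}
A universal norm on the plane is strictly convex, and it is of class $C^2$ on no nonempty open set.
\end{cor}
\begin{proof}
If the norm is $C^2$ on an open set, then $\sigma$ has a continuous density on some arc. The density either vanishes identically or is comparable to a positive constant on a subarc. In both cases $\sigma$ is doubling on an arc. Finally, a planar norm that is not strictly convex is linear, hence $C^2$, on an open sector.
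\end{proof}

\section{Extensions}\label{sec:6}

Theorem \ref{thm:main} gives explicit universal norms in every dimension. Let $(v_j)$ be a dense sequence of pairwise nonparallel unit vectors, and let
$$
\|x\|=\sum_{j\ge1}2^{-j}|\ip{x}{v_j}|.
$$
Then $\mu$ is the sum of the surface measures on the hyperplanes $v_j^\perp$, with weights $2^{1-j}$. Take $z\in v_j^\perp$ on no other of these hyperplanes. As $\rho\to0$, the measure of $B(z,\rho)$ has order $\rho^{d-1}$, while that of $B^-_{v_j}(z,C\rho)$ is $o(\rho^{d-1})$ for each $C$. So every $v_j$ is a wall, and $\W=\Sp$ because $\W$ is closed.

In this section we go beyond this example in two ways. We show that most norms are universal, with a bound on the number of foci, and that for $d\ge3$ a universal norm can be infinitely differentiable.

\subsection{The Number of Foci for a Typical Norm}

The norms on $\R^d$ form a complete metric space under the distance $\max_{\Sp}|\log(N/N')|$. A property holds for a \emph{typical} norm if it holds on a countable intersection of open dense sets.

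\begin{thm}\label{thm:typ}
A typical norm on $\R^d$ is of class $C^1$ outside the origin and has the following property. For every convex body $K$ and every $k\ge3$, there is a polyellipsoid with at most $k+d$ foci whose Hausdorff distance to $K$ is less than $\frac{\pi}{k}\diam K$. In particular, a typical norm is universal.
\end{thm}
\begin{proof}
Typical smoothness goes back to Klee \cite{Kl}. For each $j$, consider the norms for which some $t>0$ satisfies $\|x+ty\|+\|x-ty\|-2\|x\|<t/j$ for all $x,y\in\Sp$. They form an open set, which is dense because it contains the smooth norms. A norm in all these sets is differentiable, hence $C^1$, outside the origin.

Fix $\theta\in\Sp$, a convex body $K$ and an integer $j\ge1$. Let $\mathcal G(\theta,K,j)$ be the set of norms having a profile $g$ with
$$
|g(x)-\dist(x,K+\R\theta)|<1/j\qquad\text{for }|x|\le j,
$$
where $\dist$ is the Euclidean distance. This set is open. To see that it is dense, let $N_0$ be a block norm that is linear near $\theta$; such norms are dense. Let $h_K$ be the support function of $K$, and let $E$ be the closed Euclidean unit ball of $\theta^\perp$. Define the seminorms
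$$
\psi_\lambda(x)=\max_{\xi\in E}\big|\ip{(1-\lambda h_K(\xi))\theta+\xi}{x}\big|,\qquad0<\lambda\le1,
$$
which are uniformly bounded on $\Sp$. Since $\dist(x,K+\R\theta)=\max_{\xi\in E}(\ip{\xi}{x}-h_K(\xi))$, we have, uniformly for $|x|\le j$ as $\lambda\to0$,
$$
\psi_\lambda(\theta+\lambda x)=1+\lambda\ip{\theta}{x}+\lambda\dist(x,K+\R\theta)+O(\lambda^2).
$$
Let $N=N_0+\varepsilon\psi_\lambda$. Up to an affine function, its profile $N(\theta+\lambda x)/(\varepsilon\lambda)$ equals $\dist(x,K+\R\theta)+O(\lambda)$ for $|x|\le j$. So $N\in\mathcal G(\theta,K,j)$ for small $\lambda$ and every $\varepsilon>0$, which proves density.

Now intersect these sets over all $j$, over a countable dense family of bodies, and over the directions
$$
\theta_{i,k}=(\cos(\pi i/k),\sin(\pi i/k),0,\dots,0),\qquad1\le i\le k,\quad k\ge3.
$$
For a norm in the intersection and any convex body $K$, each function $\dist(\cdot,K+\R\theta_{i,k})$ is a limit of profiles. Apply Lemma \ref{lem:tilt} to $\sum_{i=1}^k\dist(\cdot,K+\R\theta_{i,k})-\eta$, and let $\eta\downarrow0$. We find that
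$$
K_k=\bigcap_{i=1}^k(K+\R\theta_{i,k})\supseteq K
$$
is a limit of polyellipsoids with at most $k+d$ foci.

It remains to compare $K_k$ with $K$. Let $x\in K_k$ be at distance $\delta>0$ from $K$, and let $v$ be the unit vector pointing to $x$ from its nearest point in $K$. Some $i$ satisfies $|\ip{v}{\theta_{i,k}}|\le\sin\frac{\pi}{2k}\le\frac12$. Write $x=y+s\theta_{i,k}$ with $y\in K$. Then
$$
\delta\le\ip{v}{x-y}\le|s|\sin\tfrac{\pi}{2k}\le(\delta+\diam K)\sin\tfrac{\pi}{2k}.
$$
Hence $\delta\le2\sin\frac{\pi}{2k}\diam K<\frac\pi k\diam K$.
\end{proof}

\subsection{Smooth Universal Norms}

By Corollary \ref{cor:C2} and Theorem \ref{thm:typ}, a universal norm on the plane can be $C^1$ but not $C^2$. By Theorem \ref{thm:def}, in no dimension can it be analytic. The next result shows that for $d\ge3$ analyticity cannot be weakened to smoothness. The reason is that a wall $v$ can be created anywhere on $v^\perp\cap\Sp$, and this set is no longer finite.

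\begin{thm}\label{thm:smooth}
For every $d\ge3$ there is a universal norm on $\R^d$ of class $C^\infty$ outside the origin.
\end{thm}
\begin{proof}
We first note that the norms for which $\D(v,C)$ fails form an open set. Suppose that the inequality fails at $(z,\rho)$. For small $\varepsilon>0$ it also fails at $(z-\varepsilon v,\rho-2\varepsilon)$, even if the half-ball is replaced by its closure, which lies in $B_v^-(z,C\rho)$. When norms converge, their Laplacians converge weakly. The measure of an open set is lower semicontinuous under this convergence, and that of a compact set is upper semicontinuous. So the failure persists for nearby norms.

Call an open cone $U\subseteq\R^d\setminus\{0\}$ \emph{blocking} if it meets every linear hyperplane. By compactness, there is then $r\in(0,1)$ such that every linear hyperplane meets the compact set
$$
U[r]=\{x\in\Sp:B(x,r)\subset U\}.
$$
Let $(v_j)$ be dense in $\Sp$. Starting from $N_0=0$, we construct smooth norms $N_j=N_{j-1}+\varepsilon_j\tilde\psi_j$ such that:
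\begin{itemize}
\item[(a)] the cone $U_j$ of nonzero points near which $N_j$ is linear is blocking;
\item[(b)] $\D(v_j,j)$ fails for $N_j$.
\end{itemize}

Suppose that $U=U_{j-1}$ is blocking, and take $r$ as above. Let $\psi(x)=\max_i|\ip{a_i}{x}|$, where the unit vectors $\pm a_i$ form a finite $(r/10)$-net of $\Sp$. Choose them generically, so that the hyperplanes $(a_i\pm a_l)^\perp$, $i<l$, are all distinct. The set $\Gamma$ where $\psi$ is not locally linear is the union of the closed pieces
$$
\{x\in(a_i\pm a_l)^\perp:\psi(x)=|\ip{a_i}{x}|\}.
$$
Each piece meets $\Sp$ only within distance $r/10$ of $\pm a_i$.

We claim that $U\setminus\Gamma$ is blocking. Let $H$ be a linear hyperplane and $x\in H\cap U[r]$. Since $d\ge3$, the cap $H\cap\Sp\cap B(x,r)$ has points at every distance less than $r$ from $x$, so no single piece covers it. At most one of the hyperplanes $(a_i\pm a_l)^\perp$ equals $H$, and the others meet the cap in nowhere dense subsets. So $\Gamma$ does not cover the cap, as claimed.

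The claim remains true after any orthogonal transformation of $\psi$. Choose a unit vector $z\in U\cap v_j^\perp$. Transform $\psi$ so that, near $z$, it is the maximum of two distinct linear functions that agree on $v_j^\perp$. Fix $\rho>0$ so small that
$$
B=B(z-\rho v_j,2\rho)\qquad\text{and}\qquad B^-=B^-_{v_j}(z-\rho v_j,2j\rho)
$$
lie in $U$, and the closure of $B^-$ misses $\Gamma$.

We now apply a standard regularization (compare \cite[Section 3.4]{Sc}). Let $\tilde\psi_j(x)=\int\psi(Tx)\chi(T)\,dT$, where $\chi$ is a smooth probability density on $d\times d$ matrices, supported near the identity. This is a norm. It is $C^\infty$ outside the origin, because a change of variables shows that $\tilde\psi_j(Sx)$ depends smoothly on the invertible matrix $S$.

If the support of $\chi$ is small enough, then $\Delta\tilde\psi_j(B)>0$, and $\tilde\psi_j$ is locally linear on a prescribed compact subset of $\R^d\setminus\Gamma$. We prescribe the closure of $B^-$, together with a compact set $(U\setminus\Gamma)[r']$ that meets every linear hyperplane. Then, for any $\varepsilon_j>0$, property (a) holds, and $\Delta N_j(B)>0=\Delta N_j(B^-)$ gives (b).

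By the first paragraph, there is $\gamma_i>0$ such that $\D(v_i,i)$ fails for all norms that differ from $N_i$ by at most $\gamma_i$ on $\Sp$. Choose $\varepsilon_j$ so that the $C^j$-norm of $\varepsilon_j\tilde\psi_j$ on $\{1/2\le|x|\le2\}$ is at most $2^{-j}\min\{1,\gamma_1,\dots,\gamma_{j-1}\}$. Then $N=\lim_jN_j$ is a norm of class $C^\infty$ outside the origin, and $\D(v_j,j)$ fails for $N$ for every $j$. Every unit vector is the limit of a subsequence of $(v_j)$, so it is a wall by Lemma \ref{lem:wall}. By Theorem \ref{thm:main}, $N$ is universal.
\end{proof}

\section{Conclusions}\label{sec:7}

In this paper we have characterized the norms for which Weiszfeld's question has a positive answer: they are those for which every direction is a wall. Typical norms have this property, while for semialgebraic, $\ell_p$ and analytic norms the limits of polyellipsoids are nowhere dense. Thus, no norm with a second order cone or semidefinite representation lets a polyellipsoidal covering model fit every convex shape, even with unlimited foci.

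Several questions remain open. We have not proved that the rate $1/k$ in Theorem \ref{thm:typ} is optimal, and on the plane it is not, since circumscribed polygons give $O(1/k^2)$. Our approximations use very distant foci, and we have no bound on their distance in terms of the error. Finally, for a norm that is not universal, Theorem \ref{thm:poly} concerns only polytopes. A geometric description of all attainable bodies would be of interest even for the Euclidean norm.

\end{document}
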